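\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{The Minimax Error of Smooth Convex Decentralized Learning under Every Pattern of Stragglers and Link Failures,\\ within a Factor of Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for decentralized learning over unreliable networks usually depend on summary statistics and are known to be tight only on specially chosen networks. We determine the minimax error for every individual pattern of stragglers and link failures, within a factor of four, as the value of an explicit semidefinite program. We assume smooth convex local losses, exact gradients, unrestricted dimension, and messages of unlimited size on working links. The lower bound holds for all randomized algorithms. The upper bound comes from a linear method that knows the pattern. A second algorithm, which uses a shared random seed and does not know the pattern, loses a factor $O(\log^2m)$ with $m$ devices. On fixed vertex-transitive graphs and long enough horizons, the error is determined by the number of hops that a linear filter needs to approximate the network average. The corresponding lower bound holds on every connected graph, and this number of hops can be arbitrarily large on vertex expanders.
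\end{abstract}

\section{Introduction}
Wireless devices that train a common model without a server face two kinds of failure: links disappear, and computations finish late. Jeong, Zecchin and Kountouris \cite{jzk} treated both together. They gave a convergence guarantee for asynchronous decentralized stochastic gradient descent and observed in experiments that late gradients are worth reusing. Their work raises a basic question. Given the failures that actually occur, how well can any algorithm learn?

Existing theory answers this only in part. For individually smooth losses, optimal rates are known in terms of a spectral gap, for fixed \cite{scaman} and time-varying \cite{kovalev} graphs; see \cite{kluger,dvinskikh} for recent developments. The matching lower bounds choose an unfavorable network with the given gap and, following \cite{arjevani}, split a chain-like objective between two distant sets of devices. They need not be tight for the network at hand. Tight bounds for arbitrary computation speeds \cite{tyurin} and communication times \cite{tr} are known when only the average loss is smooth. One device may then hold the whole difficulty of the problem, so the slowest device and the longest distance set the pace. The graph oracle model \cite{graphoracle} allows an arbitrary flow of information, but all its workers share one objective.

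In this paper, we answer the question for smooth convex local losses with exact gradients and no limit on message size. For every pattern of computation and communication failures, the dimension-free minimax error lies between $\Gamma/4$ and $\Gamma$, where $\Gamma$ is the value of a semidefinite program built from the pattern. With a strongly convex regularizer, the same holds with the factor four placed on the smoothness constant. To our knowledge, no characterization within a universal constant was available for general patterns. The upper bound uses knowledge of the pattern. Without the regularizer, we show that this knowledge is worth at most a factor $O(\log^2m)$. We then evaluate the program on vertex-transitive graphs, and exhibit graphs on which distances between sets of devices underestimate the error by an arbitrarily large factor.

Our approach builds on performance estimation \cite{dteb}. For one function queried sequentially, Drori \cite{drori} turned a worst-case configuration of gradients into a hard instance, and Drori and Taylor \cite{dtay} turned dual multipliers into an algorithm. We carry out both steps for many losses whose queries are only partially ordered. The central point is to impose orthogonality on the \emph{increments} of each device's gradients. What a device knows is then a general subspace, and not a set of coordinates as in chain constructions.

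\section{System Model}
There are $m\ge2$ devices. Device $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, and the objective is
\begin{equation}
f(\theta)=\frac1m\sum_{i=1}^m f_i(\theta)+\frac\mu2\norm{\theta}^2,
\end{equation}
where $\mu\ge0$ is known. Time is divided into slots $1,\dots,T$, each with a computation phase followed by a communication phase. Device~1 outputs a model $\hat\theta$ at the start of slot $T$.

\subsection{Computation model}
\begin{assumption}\label{ass:loss}
Every $f_i$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}
We assume neither bounded gradients nor similar losses. Each device runs a sequence of non-overlapping \emph{jobs}. For job $(i,j)$, device $i$ chooses a point $\theta_{ij}$ at the start of a slot $t_{ij}$. It obtains $f_i(\theta_{ij})$ and $\nabla f_i(\theta_{ij})$ in the computation phase of that slot or of a later one. Durations and idle periods are arbitrary.

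\subsection{Communication model}
In slot $t$, each device may send everything it knows to its neighbors in a graph $\mathcal G^{(t)}$. The graphs may be directed or disconnected. The \emph{pattern} consists of these graphs and the timing of all jobs. It does not depend on the algorithm's choices.

Write $e\prec e'$ if the result of job $e$ can reach the device running $e'$ before $e'$ starts. This is a partial order. Jobs whose results cannot reach device~1 by the start of slot $T$ do not affect the output, and we omit them. Let $n_i$ be the number of remaining jobs of device $i$.
\begin{assumption}\label{ass:pattern}
$n_i\ge1$ for every device $i$.
\end{assumption}
Otherwise some loss is never observed. Both assumptions are in force throughout.

An \emph{algorithm} chooses the point of each job as a measurable function of the results of the jobs preceding it, the pattern, and a shared random seed. The output may depend on all results. For $R>0$, the \emph{error} of an algorithm is
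\[
\mathbb E\Big[f(\hat\theta)-\min_{\norm\theta\le R}f(\theta)\Big]_+ .
\]
The \emph{minimax error} of the pattern is
\[
\varepsilon^*=\sup_d\ \inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_m}\text{error}.
\]

\section{Asynchronous Decentralized Algorithms}

\subsection{Known pattern}
Attach a vector $g_{ij}$ to each job, and one more vector $g_{i,n_i+1}$ to each device. They stand for the gradients at the queried points and at the output. Put
\[
\delta_{ij}=g_{i,j+1}-g_{ij}\quad(j\le n_i),\qquad \bar g=\frac1m\sum_i g_{i,n_i+1}.
\]
Let $V_{ij}$ be the span of the $g_e$ with $e\prec(i,j)$, and let $V$ be the span of the vectors of all jobs. With two further vectors $u,v$, define $\Gamma(L)$ as the supremum of
\begin{equation}\label{eq:obj}
\begin{split}
&\frac1m\sum_{i=1}^m\ \min_{1\le j\le n_i+1}\Big\{\ip{g_{ij}}{u}-\frac1{2L}\sum_{k=j}^{n_i}\norm{\delta_{ik}}^2\Big\}\\
&\qquad-\frac\mu2\big(\norm u^2+\norm v^2\big)
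\end{split}
\end{equation}
over vectors of any dimension that satisfy
\begin{equation}\label{eq:con}
\delta_{ij}\perp V_{ij},\qquad \bar g+\mu v\perp V,\qquad\norm u\le R .
\end{equation}
This is a semidefinite program in a Gram matrix of order $\sum_in_i+m+2$. Its first constraint says that the change in a device's gradient after a job is orthogonal to everything the device knew when it began that job.

The dual program assigns weights $\alpha_{ij}\ge0$, with $\sum_j\alpha_{ij}=1$, to the terms of each minimum. The multipliers of $\delta_{ij}\perp V_{ij}$ are the coefficients of a linear combination $y_{ij}$ of the gradients of preceding jobs. Those of $\bar g+\mu v\perp V$ give a linear combination $\hat\theta$ of the gradients of all jobs. The \emph{linear method} queries
\begin{equation}\label{eq:linear}
\theta_{ij}=y_{ij}/A_{ij},\qquad A_{ij}=\alpha_{i1}+\dots+\alpha_{ij},
\end{equation}
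and outputs $\hat\theta$. An arbitrarily small perturbation makes every $A_{ij}$ positive (Appendix~\ref{app:main}).

\subsection{Unknown pattern}\label{sec:online}
Here $\mu=0$. The devices agree on a single run of an accelerated method that reuses stale gradients. Let $\Lambda=\lceil\log_2m\rceil+2$ and $A_k=k(k+1)/2$. For $h>0$ put
\[
\phi(h)=h^2\min\{h,\Lambda\},\qquad \omega(h)=48\,h\min\{h,\Lambda\},
\]
and let $\omega(h)=0$ for $h\le0$.

A \emph{record} is a finite run of the following recursion, started from $\theta^0=z^0=0$ and $q_i^0=0$. At iteration $k$, let $\hat q_i<k$ be the largest index for which $\nabla f_i(\theta^{\hat q_i})$ is available. The iteration is \emph{admissible} if every $\hat q_i$ exists and
\begin{equation}\label{eq:barrier}
\frac1m\sum_i\phi(k-\hat q_i)\le9 .
\end{equation}
Set $q_i^k=\hat q_i$ if $k-\hat q_i\le(k-q_i^{k-1})/2$, and $q_i^k=q_i^{k-1}$ otherwise. For $k\ge0$, let $h_i^k=\nabla f_i(\theta^{q_i^k})$ and
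\[
\pi^k_l=\frac1m\sum_i\omega(l-q_i^k)\quad(0\le l<k),
\]
with $\pi^k_k=3456-\sum_{l<k}\pi^k_l$. The update is
\begin{align}
p^k&=\frac1m\sum_i\big[k\,h_i^k+(A_{k-1}-A_{q_i^{k-1}})(h_i^k-h_i^{k-1})\big],\nonumber\\
z^k&=\operatorname*{argmin}_{\norm z\le R}\ \ip{p^k}{z}+\frac L2\sum_{l<k}(\pi^{k-1}_l-\pi^k_l)\norm{z-z^l}^2,\nonumber\\
\theta^k&=(A_{k-1}\theta^{k-1}+kz^k)/A_k .\label{eq:update}
\end{align}
Proximal terms centered at several past points were used for periodic updates by Zhang and Jaillet \cite{zj}.

Agreement rests on quorum intersection \cite{paxos}, threshold clocks \cite{ford} and random leaders \cite{dagrider}. A \emph{state} is everything a device knows at the start of a slot. A \emph{quorum} is a set of at least $2m/3$ devices. Every state has level at least $0$. It has level at least $n+1$ if it contains earlier states, of level at least $n$, of a quorum of devices. The \emph{$n$-state} of a device is its first state of level at least $n$.

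The shared seed provides independent uniform leaders $\lambda_1,\lambda_2,\dots$, who propose records as in Algorithm~\ref{alg}. A proposal is \emph{committed} if more than $m/3$ devices vote for it. The \emph{current model} of a device is the last iterate of the highest-numbered proposal that it knows to be committed, or $\theta^0$ if there is none.

\begin{algorithm}[t]
\caption{Actions of device $i$ in each slot}\label{alg}
\begin{algorithmic}[1]
\FOR{each $n$, in increasing order, such that $\lambda_n=i$ and the present state is the $2n$-state}
\STATE copy the known proposal with the largest number below $n$, or the empty record if there is none
\STATE append one iteration (\ref{eq:update}) if it is admissible
\STATE issue the result as proposal $n$
\ENDFOR
\FOR{each $n$ such that the present state is the $(2n+1)$-state}
\STATE vote for proposal $n$ if it is known
\ENDFOR
\STATE if a job starts, query the current model
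\STATE in the communication phase, forward all that is known
\end{algorithmic}
\end{algorithm}

No iteration is admissible before every device has supplied a gradient, so each device's first job queries $0$. Device~1 outputs its current model. If that model is the initial iterate $\theta^0$, it outputs the projection of $-\nabla f(0)/L$ on the ball of radius $R$.

\section{Convergence Analysis}
We first quantify the two kinds of failure for $\mu=0$, and then state the main results.

\subsection{Effect of Communication Failures}
A \emph{window} is an interval of slots $I=[t,t']$. Write $i\to j$ in $I$ if some job of $i$ starts in slot $t$ or later and its result can reach $j$ by the start of slot $t'$.

\begin{definition}[Length]\label{def:length}
A \emph{witness} for $I$ consists of vectors $a_1,\dots,a_m$ and $b_1,\dots,b_m$, whose two means equal the same unit vector, such that $a_i\perp b_j$ whenever $i\to j$ in $I$. The \emph{length} $\ell(I)$ is the infimum of the $\ell\ge1$ for which some witness satisfies
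\[
\frac1m\sum_i\norm{a_i}^2\le\ell^2,\qquad\frac1m\sum_i\norm{b_i}^2\le\ell^2 .
\]
The first inequality is waived if $I$ starts at slot~$1$, and $\ell(I)=\infty$ if there is no witness. Let $S$ be the minimum of $\sum_k\ell(I_k)$ over partitions of $[1,T]$ into windows.
\end{definition}

A single slot has length one, so $S\le T$. Call a set $\mathcal A$ \emph{joined} to a set $\mathcal B$ if $i\to j$ for some $i\in\mathcal A$ and $j\in\mathcal B$. If two nonempty sets are not joined, their normalized indicators form a witness, so
\begin{equation}\label{eq:sets}
\ell(I)^2\le m/\min\{|\mathcal A|,|\mathcal B|\}.
\end{equation}
Witnesses are thus a vector relaxation of separated sets, in the spirit of Lov\'asz's orthogonal representations \cite{lovasz}.

\begin{lemma}\label{lem:glue}
If $\mu=0$, then $\Gamma(L)\ge LR^2/(96S^2)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:glue}.
\end{proof}

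\subsection{Effect of Computation Failures}
Condition (\ref{eq:barrier}) limits only an average of the staleness, so a few devices may lag far behind. Acceleration survives this.

\begin{lemma}\label{lem:stale}
Let $\mu=0$. Every record of $K\ge1$ admissible iterations satisfies
\[
f(\theta^K)-\min_{\norm\theta\le R}f(\theta)\le3744\,LR^2/K^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stale}.
\end{proof}

\subsection{Convergence Guarantees}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:loss} and~\ref{ass:pattern}, for every pattern and every $\mu\ge0$,
\[
\Gamma(L/4)\le\varepsilon^*\le\Gamma(L).
\]
In particular, $\Gamma(L)/4\le\varepsilon^*\le\Gamma(L)$ when $\mu=0$. For every $\eta>0$, some linear method (\ref{eq:linear}), with coefficients that depend on the pattern, has error at most $\Gamma(L)+\eta$ in every dimension.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
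\end{proof}

Thus, in high dimension, randomization, function values and nonlinear processing are together worth no more than a fourfold reduction of $L$. If one restricts attention to objectives with a global minimizer of norm at most $R$, the upper bound is unchanged. Appendix~\ref{app:main} shows that the lower bound then holds with $(L/8,R/3)$ in place of $(L/4,R)$.

\begin{theorem}\label{thm:online}
Let $\mu=0$. Algorithm~\ref{alg} uses only $m$, $L$, $R$ and the shared seed. Under Assumptions~\ref{ass:loss} and~\ref{ass:pattern}, its error on every pattern is at most
\[
C\,\frac{LR^2\log^2m}{S^2}\le384\,C\,\varepsilon^*\log^2m,
\]
where $C$ is a universal constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:online}.
\end{proof}

Since the bound holds pattern by pattern, it also applies to random failures that are independent of the seed.

\section{Results for Fixed Topologies}
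Suppose that $\mathcal G^{(t)}=\mathcal G$ is a connected undirected graph of diameter $D$, and that each device completes one job per slot. Let $J=\one\one^T/m$. The \emph{averaging radius} $r_{\mathcal G}$ is the least integer $r\ge1$ for which some real matrix $W$, vanishing on all pairs at distance greater than $r$, satisfies $\norm{W-J}\le1/3$ in operator norm.

\begin{theorem}\label{thm:static}
In this setting, with $\mu=0$ and $T\ge4D$,
\[
\varepsilon^*\ge\frac{LR^2r_{\mathcal G}^2}{38400\,T^2}.
\]
If $\mathcal G$ is vertex-transitive, then also $\varepsilon^*\le404\,LR^2r_{\mathcal G}^2/T^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

Chebyshev polynomials bound $r_{\mathcal G}$ by a constant times the inverse square root of the spectral gap \cite{scaman}. Conversely, $r_{\mathcal G}$ is at least the distance between any two sets of more than $m/3$ devices. Hence it has order $m$ on a ring, $\sqrt m$ on a square torus, $\sqrt{\log m}$ on a hypercube, and $1$ on a bounded-degree expander. In general, distances between sets do not determine it.

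\begin{theorem}\label{thm:gap}
For every integer $r\ge1$ there is a connected graph with $r_{\mathcal G}>r$ and the following two properties. Every set of at most $m/3$ devices at least doubles when its neighbors are added. Any two sets of at least $m/3$ devices are within one hop of each other.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

On these graphs, sets of $\beta m$ devices are $O(\log(2/\beta))$ hops apart, as on a vertex-transitive expander of bounded degree. By Theorem~\ref{thm:static}, the error is nevertheless larger by a factor of order at least $r^2$.

Finally, we revisit the comparison of waiting, discarding and reusing made in \cite{jzk}. Take a complete graph in which one device needs $\sqrt m\in\mathbb N$ slots per job and the others need one, with no idle time and $T\ge4\sqrt m$. In a window of two or more slots, the $a_i$ of every fast device is orthogonal to the common mean. Such a window therefore has length at least $\sqrt m$, unless it starts at slot~1. A window of more than $2\sqrt m$ slots has no witness. Thus $S\ge T/4$, and Algorithm~\ref{alg} has error $O(LR^2\log^2m/T^2)$. Waiting for every device leaves $T/\sqrt m$ rounds and, by Theorem~\ref{thm:static}, worst-case error $\Omega(mLR^2/T^2)$. A barrier that discards the slow device's jobs never observes its loss.

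\section{Conclusion}
For smooth convex losses, one semidefinite program determines within a factor of four what can be learned under a given pattern of stragglers and link failures. Not knowing the pattern costs at most a factor $O(\log^2m)$, and we do not know whether this factor is necessary. Our results measure the cost of delay and disconnection. They do not cover limited bandwidth, nor the nonconvex losses, gradient noise and channel noise considered in \cite{jzk}.

\appendix
We repeatedly use one fact. If vectors $\xi_k$ are orthogonal whenever their indices differ by at least two, then separating even and odd indices gives
\begin{equation}\label{eq:parity}
\Big\lVert\sum_k\xi_k\Big\rVert^2\le2\sum_k\norm{\xi_k}^2 .
\end{equation}
Under (\ref{eq:con}), this applies to any multiples of the increments $\delta_{ik}$ of one device, since $\delta_{ik}\perp g_{ij}$ for $j<k$.

\subsection{Proof of Lemma~\ref{lem:glue}}\label{app:glue}
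Take a partition $I_k=[t_k,t_{k+1}-1]$, $1\le k\le N$, with $t_1=1$ and $t_{N+1}=T+1$. Take witnesses $(a_i^k,b_i^k)$ with bounds $\ell_k$ and unit means $e_k$, placed in mutually orthogonal spaces. It suffices to prove the claim with $\Sigma=\sum_k\ell_k$ in place of $S$.

Add vectors $o_1,\dots,o_{N+1}$, orthogonal to each other and to these spaces, with $\norm{o_k}^2=1/(\ell_{k-1}+\ell_k)$, where $\ell_0=\ell_{N+1}=0$. Define
\begin{align*}
P_i^k&=\ell_k^{-1/2}a_i^k-\ip{a_i^k}{e_k}\,o_k,\\
Q_i^k&=\ip{b_i^k}{e_k}\,o_{k+1}-\ell_k^{-1/2}b_i^k,
\end{align*}
and $Q_i^0=o_1$, $P_i^{N+1}=0$. Put $\Delta_i^k=Q_i^{k-1}+P_i^k$ for $1\le k\le N+1$. Then $\Delta_i^k\perp\Delta_{i'}^{k'}$ if $k'\ge k+2$. The same holds if $k'=k+1$ and $i\to i'$ in $I_k$. Set
\[
g_{ij}=\sum_{k:\,t_k\le t_{ij}}\Delta_i^k,\qquad g_{i,n_i+1}=\sum_{k=1}^{N+1}\Delta_i^k .
\]

Suppose $(i,j)\prec(i',j')$. The terms $\Delta_i^k$ of $g_{ij}$ and $\Delta_{i'}^{k'}$ of $\delta_{i'j'}$ satisfy $t_k\le t_{ij}<t_{i'j'}<t_{k'}$. So $k'>k$, and $i\to i'$ in $I_k$ if $k'=k+1$. Hence $\delta_{i'j'}\perp g_{ij}$. Also $\bar g=o_{N+1}\perp V$.

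The vector $x=\sum_k\sqrt{\ell_k}\,e_k+\sum_ko_k/\norm{o_k}^2$ has $\norm x^2=3\Sigma$ and is orthogonal to $P_i^k$ and $Q_i^k$ for $1\le k\le N$. Thus $\ip{g_{ij}}{x}=1$ for all $i$ and $j\le n_i+1$.

No increment contains $\Delta_i^1$. The means over $i$ of $\norm{P_i^k}^2$ for $k\ge2$, and of $\norm{Q_i^k}^2$ for $k\ge1$, are at most $2\ell_k$. By (\ref{eq:parity}),
\[
\frac1m\sum_{i,j}\norm{\delta_{ij}}^2\le\frac2m\sum_i\sum_{k\ge2}\norm{\Delta_i^k}^2\le16\Sigma .
\]
Multiply all $g_{ij}$ by $c>0$ and take $u=Rx/\norm x$. Then (\ref{eq:obj}) is at least $cR/\sqrt{3\Sigma}-8c^2\Sigma/L$, whose maximum is $LR^2/(96\Sigma^2)$.

\subsection{Proof of Lemma~\ref{lem:stale}}\label{app:stale}
By construction $k-q_i^k\le2(k-\hat q_i)$. So (\ref{eq:barrier}) gives
\begin{equation}\label{eq:ages}
\frac1m\sum_i(k-q_i^k)^2\le36
\end{equation}
and $\frac1m\sum_i\sum_{l\le k}\omega(l-q_i^k)\le48\cdot8\cdot9=3456$. Hence $\pi_k^k\ge\frac1m\sum_i\omega(k-q_i^k)$, and for $l<k$,
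\begin{equation}\label{eq:release}
\pi_l^{k-1}-\pi_l^k\ge\frac1m\sum_i\big[\omega(l-q_i^{k-1})-\omega(l-q_i^k)\big]\ge0 .
\end{equation}
We also have
\begin{equation}\label{eq:harm}
\sum_{1\le h\le12\sqrt m}\frac1{\omega(h)}\le\frac1{48}\Big(\frac{\pi^2}6+\frac{1+\ln(12\sqrt m)}{\Lambda}\Big)\le\frac1{16}.
\end{equation}

For the analysis, add an iteration $K+1$ with $q_i^{K+1}=K$ for all $i$, and omit the terms $(K+1)h_i^{K+1}$ from $p^{K+1}$. A \emph{change} is a pair $(i,k)$ with $q:=q_i^{k-1}<q':=q_i^k$. For a change, write $\delta=h_i^k-h_i^{k-1}$. Every change, including those at $K+1$, has $k-q'\le(k-q)/2$. Therefore
\begin{equation}\label{eq:half}
\omega(l-q')\le\omega(l-q)/2\qquad(q<l<k).
\end{equation}

Fix $\theta$ with $\norm\theta\le R$. For each change, convexity and inequality (\ref{eq:coco}) below give
\begin{align*}
&A_{q'}\big(f_i(\theta^{q'})-f_i(\theta)\big)-A_q\big(f_i(\theta^q)-f_i(\theta)\big)\\
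&\quad\le\sum_{q<l\le q'}l\,\ip{\nabla f_i(\theta^{q'})}{z^l-\theta}-\frac{A_q}{2L}\norm\delta^2 .
\end{align*}
The gradient paired with $z^l$ equals $h_i^l$ plus the $\delta$ of all changes of device $i$ with $q<l<k$. Summing over all changes yields
\begin{align*}
&A_K\big(f(\theta^K)-f(\theta)\big)\le\sum_{k=1}^{K+1}\ip{p^k}{z^k-\theta}\\
&\quad+\frac1m\sum_{\text{changes}}\Big[\sum_{q<l<k}l\,\ip{\delta}{z^l-z^k}-\frac{A_q}{2L}\norm\delta^2\Big].
\end{align*}
Let $\Phi_k=\frac L2\sum_{l\le k}\pi_l^k\norm{z^l-\theta}^2$. The proximal weights in (\ref{eq:update}) sum to $\pi_k^k$, so optimality of $z^k$ gives
\begin{align*}
\ip{p^k}{z^k-\theta}\le{}&\Phi_{k-1}-\Phi_k\\
&-\frac L2\sum_{l<k}(\pi_l^{k-1}-\pi_l^k)\norm{z^k-z^l}^2 .
\end{align*}
By (\ref{eq:release}), (\ref{eq:half}) and Young's inequality, $A_K(f(\theta^K)-f(\theta))$ is at most
\[
\Phi_0+\frac1m\sum_{\text{changes}}\frac{\norm\delta^2}{L}\Big[\sum_{q<l<k}\frac{l^2}{\omega(l-q)}-\frac{A_q}2\Big].
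\]

Terms with $l\le2q$ have $l^2\le8A_q$, so by (\ref{eq:ages}) and (\ref{eq:harm}) they sum to at most $A_q/2$. Consider the terms with $l>2q$. For given $i$ and $l$ there is at most one, since its change has $q'\ge k/2>l/2$. If there is one, then $l-q_i^l>l/2$. By (\ref{eq:ages}), this forces $l\le12\sqrt m$ and happens for a fraction at most $144/l^2$ of the devices. Since $\norm\delta\le2LR$ and $\omega(l-q)\ge\omega(l)/4$, these terms contribute at most $144LR^2$ by (\ref{eq:harm}). Finally, $\Phi_0\le1728LR^2$ and $A_K\ge K^2/2$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Upper bound.} For weights $\alpha$ and linear combinations $y_{ij},\hat\theta$ as in (\ref{eq:linear}), and for arbitrary vectors $g_{ij},u$, put
\begin{align*}
\mathcal L={}&\ip{\bar g}{\hat\theta}+\frac\mu2\big(\norm{\hat\theta}^2-\norm u^2\big)+\frac1m\sum_{i,j}\alpha_{ij}\ip{g_{ij}}{u}\\
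&-\frac1m\sum_{i}\sum_{j\le n_i}\Big[\ip{y_{ij}}{\delta_{ij}}+\frac{A_{ij}}{2L}\norm{\delta_{ij}}^2\Big].
\end{align*}
This is convex in the weights and the coefficients of $y_{ij}$ and $\hat\theta$. Under (\ref{eq:con}), it is at least (\ref{eq:obj}).

We start with a crude choice. Let $n=\max_in_i$, $c=1/(Ln+\mu)$ and $\bar g_1=\frac1m\sum_ig_{i1}$. Take $\alpha_{i1}=1$, $y_{ij}=0$ and $\hat\theta=-c\bar g_1$. Since $\norm{\bar g-\bar g_1}^2\le\frac nm\sum_{i,j}\norm{\delta_{ij}}^2$, Young's inequality gives
\[
\mathcal L\le R\norm{\bar g_1}-\frac c2\norm{\bar g_1}^2\le\frac{R^2}{2c}
\]
whenever $\norm u\le R$. In particular, $\Gamma(L)$ is finite.

With one scalar variable for each minimum, (\ref{eq:obj})--(\ref{eq:con}) is a linear semidefinite program. It is strictly feasible: take all vectors nonzero and mutually orthogonal, with $\norm u<R$. By Slater's theorem, there are multipliers for which the Lagrangian is at most $\Gamma(L)$ for all vectors with $\norm u\le R$. The part of the Lagrangian that involves $v$ is $\mu\ip{v}{\hat\theta}-\frac\mu2\norm v^2$. Substituting $v=\hat\theta$ gives $\mathcal L\le\Gamma(L)$. Mixing these multipliers with a small share of the crude choice, we obtain $A_{ij}>0$ for all $i,j$, and $\mathcal L\le\Gamma(L)+\eta$ for all vectors with $\norm u\le R$.

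Now run (\ref{eq:linear}). Put $\theta_{i,n_i+1}=\hat\theta$, $g_{ij}=\nabla f_i(\theta_{ij})$ and $c_{ij}=\ip{g_{ij}}{\theta_{ij}}-f_i(\theta_{ij})$. Smooth convex functions satisfy \cite[Thm.~2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
\begin{split}
f_i(x)\ge{}&f_i(y)+\ip{\nabla f_i(y)}{x-y}\\
&+\tfrac1{2L}\norm{\nabla f_i(x)-\nabla f_i(y)}^2 .
\end{split}
\end{equation}
With $x=\theta_{ij}$ and $y=\theta_{i,j+1}$, this reads
\[
c_{i,j+1}-c_{ij}\ge\ip{\theta_{ij}}{\delta_{ij}}+\tfrac1{2L}\norm{\delta_{ij}}^2 .
\]
Convexity gives $f_i(-u)\ge-\ip{g_{ij}}{u}-c_{ij}$. Averaging this with the weights $\alpha_{ij}$,
\begin{align*}
f_i(\hat\theta)-f_i(-u)\le{}&\ip{g_{i,n_i+1}}{\hat\theta}+\sum_j\alpha_{ij}\ip{g_{ij}}{u}\\
&-\sum_{j\le n_i}A_{ij}(c_{i,j+1}-c_{ij}).
\end{align*}
As $A_{ij}\theta_{ij}=y_{ij}$, we conclude that $f(\hat\theta)-f(-u)\le\mathcal L\le\Gamma(L)+\eta$ whenever $\norm u\le R$.

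\emph{Lower bound: the losses.} Fix vectors in some $\mathbb R^N$ that satisfy (\ref{eq:con}), and fix $0<L'<L$ and $0<\eta<1$. Below, the constants in $O(\cdot)$ do not depend on $d$ or $\eta$. Let $U:\mathbb R^N\to\mathbb R^d$ be a uniformly random linear isometry, and let $\nu(\theta)=\sqrt{1+\norm\theta^2}$. Define
\begin{equation}\label{eq:hard}
\begin{split}
f_i(\theta)={}&\ip{Ug_{i1}}{\theta}+\eta\nu(\theta)+\max_p\sum_{k=1}^{n_i}\Big[p_k\ip{U\delta_{ik}}{\theta}\\
&+(1-p_k)\eta\norm{\delta_{ik}}\nu(\theta)-\frac{p_k^2}{L'}\norm{\delta_{ik}}^2\Big],
\end{split}
\end{equation}
where $p$ ranges over $1\ge p_1\ge\dots\ge p_{n_i}\ge0$. Each $f_i$ is convex, being a maximum of convex functions.

To check smoothness, consider the indices with $\delta_{ik}\ne0$. Put $s_k=p_k\norm{\delta_{ik}}$ and
\[
\zeta_k(\theta)=\ip{U\delta_{ik}}{\theta}/\norm{\delta_{ik}}-\eta\nu(\theta).
\]
Up to a linear term and an $O(\eta)$ multiple of $\nu$, the loss is $H(\zeta(\theta))$, where
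\[
H(\zeta)=\max_s\{\ip s\zeta-\norm s^2/L'\}
\]
and $s$ ranges over a compact convex set. The gradient of $H$ is the projection of $L'\zeta/2$ on that set, so it is bounded and $L'/2$-Lipschitz. The gradient of $\nu$ has norm at most one and is $1$-Lipschitz. By (\ref{eq:parity}), the Jacobian of $\zeta$ has norm at most $\sqrt2+O(\eta)$, and it is $O(\eta)$-Lipschitz. Hence $\nabla f_i$ is $(L'+O(\eta))$-Lipschitz, and Assumption~\ref{ass:loss} holds for small $\eta$.

\emph{Lower bound: what the algorithm learns.} Fix an algorithm and its seed. Consider a \emph{truncated run}, in which job $(i,j)$ is answered using (\ref{eq:hard}) with $p_k=0$ for all $k\ge j$. This truncated function depends on $U$ only through $Ug_{i1},\dots,Ug_{ij}$. By induction along $\prec$, the query $\theta_{ij}$ of the truncated run is a function of the restriction of $U$ to $V_{ij}$. Likewise, $\hat\theta$ is a function of the restriction of $U$ to $V$.

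Given the restriction of $U$ to a subspace, the image of a unit vector orthogonal to that subspace is uniform on the unit sphere of a space of dimension at least $d-N$. Its inner product with a fixed $\theta$ has second moment at most $\norm\theta^2/(d-N)$. We have $\delta_{ik}\perp V_{ik}\supseteq V_{ij}$ for $k\ge j$, and $\bar g+\mu v\perp V$. By Chebyshev's inequality and a union bound, with probability $1-O(\eta^{-2}/(d-N))$ the truncated run satisfies
\begin{align}
\ip{U\delta_{ik}}{\theta_{ij}}&\le\tfrac\eta2\norm{\delta_{ik}}\,\nu(\theta_{ij})\quad\text{for all $i$ and $k\ge j$},\label{eq:ev1}\\
\ip{U(\bar g+\mu v)}{\hat\theta}&\ge-\eta\nu(\hat\theta).\label{eq:ev2}
\end{align}
Under (\ref{eq:ev1}), for $\theta$ near $\theta_{ij}$, setting $p_k=0$ for all $k\ge j$ keeps $p$ feasible and does not decrease the sum in (\ref{eq:hard}). So $f_i$ agrees with its truncation near $\theta_{ij}$. By induction along $\prec$, the true run equals the truncated run.

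\emph{Lower bound: the error.} Let $E_i=\sum_k\norm{\delta_{ik}}^2$ and $E=\frac1m\sum_iE_i$. Taking $p\equiv1$ and using (\ref{eq:ev2}),
\begin{equation}\label{eq:base}
\begin{split}
f(\hat\theta)&\ge-\mu\ip{Uv}{\hat\theta}+\frac\mu2\norm{\hat\theta}^2-\frac E{L'}\\
&\ge-\frac\mu2\norm v^2-\frac E{L'}=:B .
\end{split}
\end{equation}
At $\theta=-Uu$, use $-p_k^2\le-1+2(1-p_k)$. The resulting bound is affine in $p$, so it is maximal at a vertex, where $p_k=1$ for $k<j$ and $p_k=0$ for $k\ge j$. Thus
\begin{align*}
f_i(-Uu)\le{}&-\min_j\Big\{\ip{g_{ij}}{u}-\frac2{L'}\sum_{k\ge j}\norm{\delta_{ik}}^2\Big\}\\
&-E_i/L'+O(\eta).
\end{align*}
It follows that $B-f(-Uu)$ is at least the objective (\ref{eq:obj}) with parameter $L'/4$, minus $O(\eta)$. Averaging over the seed and $U$, we find for each algorithm a value of $U$ on which its error is at least $B-f(-Uu)$ times the above probability. Let $d\to\infty$, then $\eta\to0$, then $L'\to L$, and take the supremum over (\ref{eq:con}). This gives $\varepsilon^*\ge\Gamma(L/4)$. For $\mu=0$, rescaling the $g_{ij}$ shows that $\Gamma$ is proportional to $L$.

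\emph{Objectives with a bounded minimizer.} We may assume $B>f(-Uu)$. The bound (\ref{eq:base}) holds at every point of $UV$, and $\nabla f(0)=U\bar g_1\in UV$. One gradient step and convexity give
\[
f(0)-\frac{\norm{\bar g_1}^2}{2(L+\mu)}\ge B>f(0)-R\norm{\bar g_1},
\]
so $\norm{\bar g_1}<2(L+\mu)R$. Add the known term $\frac L2(\norm\theta-R)_+^2$ to every loss. The losses are now $2L$-smooth, and the lower bound persists. At norm $\rho\ge3R$, the radial derivative of the objective is at least $-\norm{\bar g_1}+\mu\rho+L(\rho-R)>0$. So the objective has a minimizer of norm at most $3R$. Replacing $(L,R)$ by $(L/2,R/3)$ proves the statement made after Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:online}}\label{app:online}
The second inequality follows from Lemma~\ref{lem:glue} and Theorem~\ref{thm:main}. We prove the first.

\emph{Agreement.} Suppose proposal $n$ is committed. A proposal with a larger number is issued from a state that contains the $(2n+1)$-states of a quorum, and one of these voted for $n$. So it is issued after proposal $n$ and with knowledge of it. By induction on its number, it extends the record of proposal $n$. In particular, committed records extend one another.

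Now consider a job whose result is known to $\lambda_n$ when it issues the committed proposal $n$. That job queried $\theta^0$ or the last iterate of a committed proposal numbered below $n$. Its query is therefore an iterate of the record that $\lambda_n$ copies.

\emph{Stages.} Let $s(t)$ be the least total length of a partition of $[1,t]$, with $s(0)=0$. For $1\le j\le\lfloor S/3\rfloor$, let $\tau_j$ be the first slot with $s(\tau_j)\ge3j$. Call $[\tau_j,\tau_{j+1}]$ a \emph{stage}. Since
\[
\ell([\tau_j,\tau_{j+h}])\ge s(\tau_{j+h})-s(\tau_j-1)>3h,
\]
inequality (\ref{eq:sets}) gives the following property.
\begin{itemize}
\item[$(*)$] Over $h$ consecutive stages, any set of at least $m/(9h^2)$ devices is joined to any such set.
\end{itemize}
Moreover, at slot $\tau_1$ the first gradient of each device is known to more than $m/2$ devices. Otherwise, that device and the uninformed devices would give $\ell([1,\tau_1])\le\sqrt2<3$.

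\emph{Levels rise.} We claim that over $\Lambda-1$ stages, every set $\mathcal Z$ of at least $m/9$ devices has a member that hears from more than $8m/9$ devices. By $(*)$, the members of $\mathcal Z$ together hear from more than $8m/9$ devices over the last stage. Split $\mathcal Z$ into two halves. One half hears from at least $m/9$ devices, hence from more than $8m/9$ over the last two stages. Repeating this at most $\lceil\log_2m\rceil$ times leaves a single device, which proves the claim.

Suppose a quorum has level at least $n$. After one stage, more than $8m/9$ devices do. After $\Lambda-1$ further stages, by the claim, more than $8m/9$ devices have each heard from more than $7m/9$ of those. Thus the largest level reached by a quorum rises at least once every $\Lambda$ stages.

\emph{Proposals are committed.} Set the last stage aside, and group the others into as many \emph{epochs} of $7\Lambda$ stages as possible. Their number $N$ satisfies $N+1\ge cS/\Lambda$ for a universal $c>0$.

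Fix an epoch. Let $\kappa$ be the largest level reached by a quorum at its start, and choose $n$ with $2n\in\{\kappa+3,\kappa+4\}$. No state has level $\kappa+2$ at that time. So every $2n$-state contains what some quorum knew at the start of the epoch.

By the end of the epoch, a quorum has level at least $2n+3$. By counting, some $(2n+2)$-state $\sigma$ is then known to at least $4m/9$ devices. The state $\sigma$ contains the $(2n+1)$-states of a quorum $\mathcal Q$. Each of these lacks the $2n$-states of at most $m/3$ devices. If the $2n$-state of a device lies in at most $m/3$ of them, it is absent from at least $|\mathcal Q|/2$. Hence there are at most $2m/3$ such devices.

Call the epoch \emph{good} if $\lambda_n$ is not one of them. Then $\sigma$ shows that proposal $n$ is committed. Levels depend only on the pattern, and different epochs have different $n$. So epochs are good independently, each with probability at least $1/3$.

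\emph{Records grow.} We show by induction that the proposal of the $k$th good epoch has at least $k$ iterations. Its leader copies a record with at least $k-1$ iterations, and we may assume there are exactly $k-1$. The leader knows every $\nabla f_i(0)$, because a quorum meets every majority. So $k-\hat q_i\le k$ for all $i$.

Let $2\le h<k$. At least $7\Lambda(h-1)$ stages separate good epochs $k-h$ and $k$. Among them, take two consecutive runs of $3\Lambda(h-1)$ stages, and put $\beta_h=1/(81\Lambda^2(h-1)^2)$. By $(*)$, fewer than $\beta_hm$ devices fail to learn of the earlier commitment by the end of the first run. Fewer than $\beta_hm$ devices have no job in the second run that reaches the leader's quorum. All other devices have $k-\hat q_i\le h$. Both exceptional sets are empty if $h-1>\sqrt m$. Since $\phi(h+1)-\phi(h)\le9\Lambda(h-1)$ for $h\ge2$,
\[
\frac1m\sum_i\phi(k-\hat q_i)\le\phi(2)+\frac{18(1+\ln\sqrt m)}{81\Lambda}\le9 .
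\]
So iteration $k$ is admissible, which completes the induction.

\emph{The output.} By $(*)$, one of the devices informed of the last good commitment starts a job in the last stage. Like every job that we retained, this job reaches device~1. So the output record has at least as many iterations as there are good epochs.

If this record has $K$ iterations, the error is $O(LR^2/(K+1)^2)$. For $K\ge1$ this is Lemma~\ref{lem:stale}. For $K=0$, one projected gradient step has error at most $LR^2/2$. A binomial variable $X$ with parameters $N$ and $1/3$ satisfies
\[
\mathbb E\frac1{(X+1)^2}\le\mathbb E\frac2{(X+1)(X+2)}\le\frac{18}{(N+1)^2}.
\]
Since $K$ stochastically dominates $X$ and $N+1\ge cS/\Lambda$, the theorem follows.

\subsection{Proof of Theorem~\ref{thm:static}}\label{app:static}
Write $r=r_{\mathcal G}$, and note that $r\le D$.

\emph{Lower bound.} In a window of at most $r$ slots, the matrices supported on the pairs $i\to j$ are at distance more than $1/3$ from $J$. By duality of the operator and nuclear norms, there is a matrix $X$ that vanishes on these pairs, with $\ip XJ=1$ and $\norm X_*\le3$.

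The vectors $x=X\one$ and $y=X^T\one$ have mean one and squared norm at most $9m$. The matrix $Z=mX-xy^T$ has zero row and column sums, and $\norm Z_*\le12m$. Its singular value decomposition gives $Z_{ij}=\ip{a_i'}{b_j'}$, where each family has mean zero and total squared norm at most $12m$.

Then $a_i=(x_i,a_i')$ and $b_j=(y_j,b_j')$ satisfy $\ip{a_i}{b_j}=mX_{ij}$ and form a witness with $\ell^2\le21$. Hence $S\le5\lceil T/r\rceil\le10T/r$. Now apply Lemma~\ref{lem:glue} and Theorem~\ref{thm:main}.

\emph{Upper bound.} Average $W$ over the automorphisms of $\mathcal G$. All its row and column sums then equal one number, which is at least $2/3$. After division by that number, $\norm{W^s-J}\le2^{-s}$ for $s\ge1$.

Let $t_1=1$ and $t_k=1+D+(k-2)r$ for $2\le k\le N$, where $N$ is the largest integer with $t_N\le T-D$. Then $N\ge T/(2r)$. Take vectors satisfying (\ref{eq:con}). Let $g_i^k$ be the vector of the job of device $i$ in slot $t_k$, and let $g_i^{N+1}=g_{i,n_i+1}$. Put $d_i^k=g_i^{k+1}-g_i^k$ and $\sigma_k^2=\frac1m\sum_i\norm{d_i^k}^2$. Bars denote means over devices.

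For $l\ge k+2$, we have $d_j^l\perp d_i^k$ whenever $i$ and $j$ are at distance at most $(l-k-1)r$. Pairing these inner products with $W^{l-k-1}$ gives
\begin{equation}\label{eq:cov}
|\ip{\bar d^k}{\bar d^l}|\le2^{-(l-k-1)}\sigma_k\sigma_l .
\end{equation}
This also holds for $l=k+1$, by Cauchy--Schwarz.

Next, $\bar g^1\perp\bar d^l$ for $l\ge2$, and $\bar g^k\perp\bar g^{N+1}$ for $k\le N$. Expand $\bar g^k=\bar g^1+\sum_{a<k}\bar d^a$ and $\bar g^l=\bar g^{N+1}-\sum_{b\ge l}\bar d^b$. This gives $\norm{\bar g^1}\le\sigma_1$ and
\[
\ip{\bar g^k}{\bar g^l}=-\sum_{a<k,\ b\ge l}\ip{\bar d^a}{\bar d^b}\qquad(k\le l\le N,\ l\ge2).
\]

Use the weights $\alpha_k=(2k-1)/N^2$, and let $Q=\sum_k(k/N)^2\sigma_k^2$. If $b=a+h$, then $(b^2-a^2)^2\le h^2(h+4)ab$. With (\ref{eq:cov}),
\begin{align*}
\Big\lVert\sum_k\alpha_k\bar g^k\Big\rVert^2&\le\frac{\sigma_1^2}{N^4}+\sum_{a<b}\frac{(b^2-a^2)^2}{N^4}\,\frac{\sigma_a\sigma_b}{2^{b-a-1}}\\
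&\le\Big(1+\sum_{h\ge1}\frac{h^2(h+4)}{2^{h-1}}\Big)\frac Q{N^2}=\frac{101\,Q}{N^2}.
\end{align*}
Bound each minimum in (\ref{eq:obj}) by the $\alpha$-average over these jobs, and apply (\ref{eq:parity}) to each $d_i^k$. The objective is then at most
\[
\frac{R\sqrt{101Q}}{N}-\frac Q{4L}\le\frac{101LR^2}{N^2}.
\]
Theorem~\ref{thm:main} completes the proof.

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
The construction is related to the Gaussian noise graphs used to study vertex expansion in \cite{lrv}. The last step follows the polynomial argument of \cite{ns}.

Let $\rho=1-1/(16r^2)$. Let $x$ be uniform on $\{\pm1\}^n$, and let $y$ be a $\rho$-correlated copy, obtained by flipping each coordinate independently with probability $(1-\rho)/2$. We use the small-set expansion theorem and its reverse \cite[Chs.~9--10]{odonnell}. If $\mathcal A$ and $\mathcal B$ have density $\beta$, they state that
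\[
\beta^{2/(1-\rho)}\le\Pr[x\in\mathcal A,\ y\in\mathcal B]\le\beta^{2/(1+\rho)} .
\]
Take the $m=2^n$ points as devices, and connect each to $\kappa$ independent $\rho$-correlated copies of itself. The constant $\kappa$ will depend only on $r$, and $n\to\infty$.

\emph{Expansion.} Put $c=(1-\rho)/(1+\rho)$. Choose $\beta_0\le1/6$ such that $2(2\beta)^c\le\beta^{c/2}$ for all $\beta\le\beta_0$. Suppose a set of size $s\le\beta_0m$ fails to double. Then all its draws fall in some superset of size $2s$. There are at most $(em/s)^{2s}$ such pairs of sets. By the upper estimate for the superset and the inequality of arithmetic and geometric means, each pair has probability at most $(s/m)^{c\kappa s/2}$. For $\kappa\ge8/c$, the total is at most $\sum_{s\le\beta_0m}(es/m)^{2s}\to0$.

For two sets of size at least $\beta_0m$, the probability that no draw from the first lands in the second is at most $\exp(-\kappa m\beta_0^{2/(1-\rho)})$. For large $\kappa$ this is $o(4^{-m})$. So, with probability tending to one, all such pairs are within one hop. Both stated properties and connectedness follow.

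\emph{Local geometry.} Let $P$ be the transition matrix from a point to its copy. A union bound over simple paths shows that $x$ and $y$ are at distance $s$ with probability at most $(2\kappa)^sP^s(x,y)$. Under $P^s$, the variable $\ip xy/n$ has mean $\rho^s$ and variance at most $1/n$. By Markov's inequality, for large $n$ some graph has the expansion properties and also satisfies
\begin{equation}\label{eq:local}
\frac1m\sum_{\operatorname{dist}(x,y)\le r}\Big(\frac{\ip xy}n-\rho^{\operatorname{dist}(x,y)}\Big)^2=O(1/n).
\end{equation}

\emph{Averaging is impossible.} Suppose $W$ vanishes beyond distance $r$ and $\norm{W-J}\le1/3$. Define the polynomial
\[
\psi(t)=\frac1m\sum_{x,y}W_{xy}\,t^{\operatorname{dist}(x,y)},
\]
which has degree at most $r$. The matrix $M_k$ with entries $(\ip xy/n)^k$ is positive semidefinite with trace $m$. Therefore $|\ip{W-J}{M_k}|\le m/3$. The quantity $\ip J{M_k}/m$ equals one for $k=0$ and tends to zero for $k\ge1$. Since $\norm W_F\le\frac43\sqrt m$, (\ref{eq:local}) gives $\ip W{M_k}/m=\psi(\rho^k)+o(1)$ for each fixed $k$, with equality for $k=0$. Hence
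\[
|\psi(1)-1|\le\tfrac13,\qquad|\psi(\rho^k)|\le\tfrac13+o(1)\quad(k\ge1).
\]

Let $M=\max_{[0,1]}|\psi|$. The Markov brothers' inequality states that $|\psi'|\le2r^2M$ on $[0,1]$. So $\psi$ varies by at most $M/8$ over a distance $1-\rho$. A fixed finite set of powers $\rho^k$ comes within $1-\rho$ of every point of $[0,1]$. Thus $M\le4/3+M/8$ for large $n$, and
\[
\psi(1)-\psi(\rho)\le M/8\le4/21 .
\]
This contradicts $\psi(1)-\psi(\rho)\ge1/3-o(1)$. Hence $r_{\mathcal G}>r$.

\end{document}
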